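\documentclass[nonacm,acmsmall,screen]{acmart}
\usepackage{amsmath}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A Row-Sum Proof of Perfect Clustering for Crowdsourcing with Two Task Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the hard-easy model of crowdsourcing, each worker has one reliability on easy tasks and another on hard tasks. Mandal, Kong, Katselis and Srikant proved that thresholding the principal eigenvector of the task-similarity matrix sorts all $d$ tasks by type once the number of workers is of order $\log d$. Their proof rests on an $\ell_\infty$ eigenvector perturbation theorem for incoherent low-rank matrices. We give a short proof that uses only Hoeffding's inequality, the Rayleigh quotient of one sign vector, and the triangle inequality. It shows that clustering succeeds when the two types have sufficiently different absolute row sums in the signal matrix. The resulting bound implies the original theorem, with its full dependence on the parameters. It also covers collinear reliability vectors, which that theorem excludes.
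\end{abstract}

\maketitle

\section{Introduction}

A crowdsourcing system asks many imperfect workers to label the same tasks and then combines their answers. The standard description of such data is the one-coin model of Dawid and Skene~\cite{DS}, in which a worker is equally accurate on every task. When some tasks are harder than others, it is natural to sort the tasks by type first and to aggregate the answers within each type.

Mandal, Kong, Katselis and Srikant~\cite{MKKS} introduced a model with two task types, together with a spectral algorithm for the sorting step. Their main result \cite[Theorem 3.12]{MKKS} bounds the probability that any task is misplaced by a quantity that decays exponentially in the number of workers.\footnote{Statement numbers and all comparisons refer to the arXiv text~\cite{MKKS}. There is also a journal version~\cite{MKKSj}, of which we have seen only the abstract.} In this paper, we give an elementary proof of that result for the same algorithm. Our contributions are as follows.
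\begin{enumerate}[leftmargin=*]
\item We prove a deterministic condition for perfect clustering in terms of two row sums (Lemma~\ref{lem:det}). The argument never compares the computed eigenvector with an eigenvector of the signal matrix. It therefore needs no eigengap, no coherence bound, and no eigenvector perturbation theorem in any norm.
\item We combine this condition with Hoeffding's inequality and recover the theorem of~\cite{MKKS} at full strength, with better constants and fewer assumptions (Theorem~\ref{thm:main}).
\item We show that perfect clustering also holds when the two reliability vectors are collinear. This case is posed as an open problem in~\cite{MKKS}.
\end{enumerate}

\section{Background}

\subsection{Problem Setting}

We write $[m]=\{1,\dots,m\}$. For a vector, $\norm{\cdot}$ is the Euclidean norm and $\norm{\cdot}_\infty$ is the largest absolute entry. For a matrix, $\norm{M}_\infty=\max_j\sum_l\abs{M_{jl}}$, so that $\norm{Mx}_\infty\le\norm{M}_\infty\norm{x}_\infty$.

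The \emph{hard-easy model} of~\cite{MKKS} has $n$ workers and $d$ tasks. Task $j$ has a label $y_j\in\{-1,+1\}$ and a type $k_j\in\{e,h\}$, both fixed and unknown. Type $k$ has a reliability vector $r_k\in[-1,1]^n$. We observe independent responses $X_{ij}\in\{-1,+1\}$ with
\[
\mathbb{P}(X_{ij}=y_j)=\frac{1+r_{k_j i}}{2},\qquad i\in[n],\ j\in[d].
\]
Equivalently, $\mathbb{E}X_{ij}=y_jr_{k_ji}$. Let $d_k$ count the tasks of type $k$. Our only standing assumption is the following.

\begin{assumption}
Both types occur. We write $\alpha=d_e/d$ and $a=\min(\alpha,1-\alpha)\in(0,\tfrac12]$.
\end{assumption}

The \emph{task-similarity matrix} $T$ and the \emph{signal matrix} $A$ are the $d\times d$ matrices
\begin{equation}\label{eq:A}
T=\frac1nX^\top X,\qquad A_{jl}=\frac1n\,y_jy_l\,r_{k_j}^\top r_{k_l}.
\end{equation}
The matrix $A$ is called $n^{-1}R_y$ in~\cite{MKKS}.

\subsection{Related Work: Entrywise Eigenvector Perturbation}

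The Davis--Kahan theorem~\cite{DK} controls an eigenvector in the Euclidean norm. Used directly, it shows only that most tasks are placed correctly, as in \cite[Theorem 4.1]{MKKS}. Exact recovery is usually derived from entrywise bounds, such as those of Fan, Wang and Zhong~\cite{FWZ}, Eldridge, Belkin and Wang~\cite{EBW}, and Abbe, Fan, Wang and Zhong~\cite{AFWZ}. Lin, Pan, Zhang and Zhou~\cite{LPZZ} recently carried out this approach for kernel matrices near a blockwise constant matrix, under an eigengap condition.

The proof in~\cite{MKKS}, which is the only earlier proof of the theorem that we know, is of this kind. It computes both leading eigenvectors of $A$, bounds their coherence, applies the perturbation theorem of~\cite{FWZ}, and compares the resulting error with the margins around the threshold. That perturbation bound is applied at rank two and divides by the second eigenvalue of $A$. This is why the reliability vectors must not be collinear there.

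We keep two ideas from~\cite{MKKS}: the comparison of $T$ with $A$ in the norm $\norm{\cdot}_\infty$, and its proof by Hoeffding's inequality and a union bound. We reprove this step as Lemma~\ref{lem:conc} and replace the eigenvector analysis.

\subsection{Related Work: Degrees and Principal Eigenvectors}\label{sec:degrees}

Our argument adapts a classical observation about graphs. Let $x$ be the principal eigenvector of a connected graph, scaled to have largest entry $1$, and let $\lambda$ be its eigenvalue. The eigenvalue equation shows that $\lambda x_j$ is at most the degree of vertex $j$. Collatz and Sinogowitz~\cite{CS} showed that $\lambda$ is at least the average degree. So a vertex whose degree is well below average has $x_j$ well below $1$. Bounds of this kind on the ratio of the extreme entries of $x$ go back to Ostrowski~\cite{Ost}; see Cioab\u{a} and Gregory~\cite{CG} and Tait and Tobin~\cite{TT} for graphs.

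Degree gaps have also been used for clustering. Channarond, Daudin and Robin~\cite{CDR} recover the classes of a stochastic block model from the empirical degrees. In the present paper, degrees appear only in the analysis. What we add is that the classical observation survives signs and noise, and that with two types it already forces the spectral algorithm to place every task correctly.

\section{Main Results}

\subsection{Spectral Clustering}

Algorithm~\ref{alg} is the algorithm of~\cite{MKKS}. If the largest eigenvalue of $T$ is repeated, any of its eigenvectors may be used.

\begin{algorithm}[ht]
\caption{Spectral clustering of tasks~\cite{MKKS}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $X\in\{-1,+1\}^{n\times d}$.
\STATE Let $\hat v$ be a unit eigenvector for the largest eigenvalue of $T=n^{-1}X^\top X$.
\STATE Put $\hat k_j=e$ if $\abs{\hat v_j}\ge d^{-1}\sum_l\abs{\hat v_l}$, and $\hat k_j=h$ otherwise.
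\STATE \textbf{Return:} $\hat k_1,\dots,\hat k_d$.
\end{algorithmic}
\end{algorithm}

The names of the two clusters are irrelevant, so the clustering error is
\[
\eta=\min_\pi\frac1d\sum_{j}\mathbf 1\{\pi(\hat k_j)\ne k_j\},
\]
where $\pi$ ranges over the permutations of $\{e,h\}$. \emph{Perfect clustering} is the event $\eta=0$.

The absolute row sum $\sum_l\abs{A_{jl}}$ depends only on the type $k$ of task $j$. We call it the \emph{degree} $\delta_k$, and we write $\Delta$ for the normalized degree gap:
\begin{equation}\label{eq:Delta}
\delta_k=\frac{d_e\abs{r_k^\top r_e}+d_h\abs{r_k^\top r_h}}{n},
\qquad
\Delta=\frac{\abs{\delta_e-\delta_h}}{d}.
\end{equation}
The proof is built on three observations.
\begin{enumerate}[leftmargin=*]
\item With high probability, each row of $T$ is close to the corresponding row of $A$.
\item Up to sign, $A$ has only two distinct rows. Since $\hat v$ is a multiple of $T\hat v$, each $\abs{\hat v_j}$ is close to a level that depends only on the type of $j$.
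\item Unequal degrees force the two levels apart, as in Section~\ref{sec:degrees}. The mean of the $\abs{\hat v_j}$ then separates the types.
\end{enumerate}
The first observation is Lemma~\ref{lem:conc}, and the other two give Lemma~\ref{lem:det}. All proofs are in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:conc}
For every $t>0$, we have $\mathbb{P}(\norm{T-A}_\infty\ge1+dt)\le d^2\exp(-nt^2/2)$.
\end{lemma}

\begin{lemma}\label{lem:det}
If $\norm{T-A}_\infty<a^2d\Delta/3$, then Algorithm~\ref{alg} has $\eta=0$.
\end{lemma}

\subsection{Perfect Clustering}

These two lemmas already give a guarantee in terms of $\Delta$. The guarantee in~\cite{MKKS} uses spectral parameters, which we now recall. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $A$, and put
\[
\nu=\frac{\min(\lambda_1-\lambda_2,\lambda_2)}{d},\qquad
w=d_e\norm{r_e}^2-d_h\norm{r_h}^2,\qquad
G=\sqrt{w^2+4d_ed_h(r_e^\top r_h)^2}.
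\]
If $r_e^\top r_h=0$, let $\kappa=1$. Otherwise let
\[
s=\frac{w+G}{2d_e\,r_e^\top r_h},\qquad
\kappa=\frac{\bigl\lvert\abs{s}-1\bigr\rvert}{\sqrt{s^2+1}}.
\]
In both cases, the exponent $D(r_e,r_h,\alpha,d)$ of~\cite{MKKS} is
\begin{equation}\label{eq:D}
D=(a^3\nu\kappa)^2.
\end{equation}
The next lemma serves only to translate between the two sets of parameters.

\begin{lemma}\label{lem:compare}
We have $\Delta\ge\kappa(\lambda_1-\lambda_2)/d\ge\kappa\nu\ge0$.
\end{lemma}

\begin{theorem}[Perfect clustering]\label{thm:main}
In the hard-easy model, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Delta>0$ and $d\ge6/(a^2\Delta)$, then
\[
\mathbb{P}(\eta=0)\ge1-d^2\exp\left(-\frac{na^4\Delta^2}{72}\right).
\]
\item If $D>0$ and $d\ge3/\sqrt D$, then
\[
\mathbb{P}(\eta=0)\ge1-d^2\exp\left(-\frac{nD}{18}\right).
\]
\end{enumerate}
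\end{theorem}

Theorem 3.12 of~\cite{MKKS} asserts that, for some universal constants $C_4$ and $C_5$, the condition $d\ge C_4/\sqrt D$ implies $\mathbb{P}(\eta=0)\ge1-2d^2\exp(-C_5nD)$. Part (b) proves this with $C_4=3$ and $C_5=1/18$. The values given in~\cite{MKKS} are $C_4=3072$ and $C_5=2^{-20}/9$.

\section{Discussion}

Under the hypotheses of part (a), the failure probability is at most $p$ as soon as
\[
n\ge72\,a^{-4}\Delta^{-2}\log(d^2/p).
\]
For equally frequent types, the degree gap is simply $\Delta=\bigl\lvert\norm{r_e}^2-\norm{r_h}^2\bigr\rvert/(2n)$.

Now suppose that the reliability vectors are collinear. Under the convention $\norm{r_e}>\norm{r_h}$ of~\cite{MKKS}, this means $r_h=cr_e$ with $r_e\ne0$ and $\abs c<1$. Then $A$ has rank one and $D=0$. The closing remark of~\cite{MKKS} asks whether perfect clustering is still possible. From \eqref{eq:Delta},
\[
\Delta=\frac{\norm{r_e}^2}{n}\,(1-\abs c)\bigl(\alpha+(1-\alpha)\abs c\bigr)>0.
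\]
So part (a) answers the question positively. For large $d$, order $\log d$ workers suffice whenever $a$, $1-\abs c$ and $\norm{r_e}^2/n$ are bounded away from zero. More generally, the first inequality of Lemma~\ref{lem:compare} shows that part (b) stays true when $\nu$ is replaced by $(\lambda_1-\lambda_2)/d$ in \eqref{eq:D}.

The condition $\Delta>0$ is natural for this algorithm. If $\delta_e=\delta_h$, the sign vector $\sigma$ of Section~\ref{sec:det} satisfies $A\sigma=\norm{A}_\infty\sigma$. It is then a principal eigenvector of the noiseless matrix, and its entries all have the same magnitude.

\section{Proof of Theorem~\ref{thm:main}: Perfect Clustering}\label{sec:proof}

We prove the three lemmas in order and then combine them.

\subsection{Concentration of the Task-Similarity Matrix}

Hoeffding's inequality~\cite{Hoe} states that an average of $n$ independent $[-1,1]$-valued random variables differs from its mean by at least $t$ with probability at most $2\exp(-nt^2/2)$.

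\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For $j\ne l$, the entry $T_{jl}=n^{-1}\sum_iX_{ij}X_{il}$ is such an average, and its mean is $A_{jl}$. Take a union bound over the $\binom d2$ pairs. With probability at least $1-d^2\exp(-nt^2/2)$, every off-diagonal entry of $T-A$ has magnitude less than $t$. The diagonal entries of $T-A$ lie in $[0,1]$, because $T_{jj}=1$ and $0\le A_{jj}\le1$. On this event, $\norm{T-A}_\infty<1+dt$.
\end{proof}

\subsection{Separation of the Two Types}\label{sec:det}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $\epsilon=\norm{T-A}_\infty$. Let $\lambda$ be the largest eigenvalue of $T$, which is positive since $T$ has trace $d$. Put
\[
x=\hat v/\norm{\hat v}_\infty,\qquad z_j=\abs{(Tx)_j}=\lambda\abs{x_j}.
\]
Then $\max_jz_j=\lambda$, and Algorithm~\ref{alg} splits the tasks by comparing $z_j$ with $\bar z=d^{-1}\sum_lz_l$.

\emph{There are two levels.} By \eqref{eq:A}, rows of $A$ of the same type agree up to sign. So $\abs{(Ax)_j}$ is a number $u_{k_j}$ that depends only on the type of $j$. Since $\norm{x}_\infty=1$, the triangle inequality gives
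\begin{equation}\label{eq:levels}
u_k\le\delta_k\quad(k\in\{e,h\}),\qquad\abs{z_j-u_{k_j}}\le\epsilon\quad(j\in[d]).
\end{equation}

\emph{The levels are far apart.} Choose $\theta\in\{-1,+1\}$ with $\theta\,r_e^\top r_h\ge0$. Let $\sigma_j=y_j$ for easy tasks and $\sigma_j=\theta y_j$ for hard tasks, so that $\sigma_j\sigma_lA_{jl}=\abs{A_{jl}}$ for all $j,l$. With $\bar\delta=\alpha\delta_e+(1-\alpha)\delta_h$, we obtain
\[
\max_jz_j=\lambda\ge\frac{\sigma^\top T\sigma}{d}\ge\frac{\sigma^\top A\sigma}{d}-\epsilon=\bar\delta-\epsilon.
\]
By \eqref{eq:levels}, the larger of $u_e,u_h$ is therefore at least $\bar\delta-2\epsilon$, while the smaller is at most $\min(\delta_e,\delta_h)\le\bar\delta-ad\Delta$. Hence
\begin{equation}\label{eq:gap}
a\abs{u_e-u_h}\ge a^2d\Delta-2a\epsilon>2\epsilon,
\end{equation}
where the last step uses $a^2d\Delta>3\epsilon$ and $2a\le1$.

\emph{The mean separates the types.} Let $\bar u=\alpha u_e+(1-\alpha)u_h$. By \eqref{eq:gap}, the numbers
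\[
u_e-\bar u=(1-\alpha)(u_e-u_h)\qquad\text{and}\qquad u_h-\bar u=-\alpha(u_e-u_h)
\]
have opposite signs and magnitudes greater than $2\epsilon$. By \eqref{eq:levels} and its average over $j$, the number $z_j-\bar z$ is within $2\epsilon$ of $u_{k_j}-\bar u$. So $z_j-\bar z$ is positive for every task of one type and negative for every task of the other. That is, $\eta=0$.
\end{proof}

\subsection{Comparison with the Spectral Parameters}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We can write $A=UBU^\top$, where $U$ has the two orthonormal columns $d_k^{-1/2}(y_j\mathbf 1\{k_j=k\})_{j\in[d]}$ and $B$ is the $2\times2$ Gram matrix with entries $B_{kk'}=n^{-1}\sqrt{d_kd_{k'}}\,r_k^\top r_{k'}$. Thus $\lambda_1\ge\lambda_2\ge0$ are the eigenvalues of $B$, and the quadratic formula gives $\lambda_1-\lambda_2=G/n$.

Put $b=\abs{r_e^\top r_h}$. By \eqref{eq:Delta}, $nd\Delta=\abs{w+(d_h-d_e)b}$, and we must show that this is at least $\kappa G$. If $b=0$, both quantities equal $\abs w$. If $b>0$, then $G>\abs w$, and $\tau=\abs s$ satisfies $G+w=2bd_e\tau$. Since $G^2-w^2=4d_ed_hb^2$, we also have $G-w=2bd_h/\tau$. Therefore
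\[
w=b\Bigl(d_e\tau-\frac{d_h}{\tau}\Bigr),\qquad
G=b\Bigl(d_e\tau+\frac{d_h}{\tau}\Bigr)\le\sqrt{\tau^2+1}\;b\Bigl(d_e+\frac{d_h}{\tau}\Bigr).
\]
It follows that
\[
\abs{w+(d_h-d_e)b}=\abs{\tau-1}\,b\Bigl(d_e+\frac{d_h}{\tau}\Bigr)\ge\frac{\abs{\tau-1}}{\sqrt{\tau^2+1}}\,G=\kappa G.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $t=a^2\Delta/6$. The hypothesis says that $dt\ge1$, so $1+dt\le2dt=a^2d\Delta/3$. By Lemma~\ref{lem:conc}, the condition of Lemma~\ref{lem:det} fails with probability at most $d^2\exp(-na^4\Delta^2/72)$.

For (b), Lemma~\ref{lem:compare} and $a\le\frac12$ give $a^2\Delta\ge2a^3\nu\kappa=2\sqrt D$. So $d\ge3/\sqrt D$ implies the hypotheses of (a), and $a^4\Delta^2/72\ge D/18$.
\end{proof}

\section{Conclusion}

We proved the perfect clustering theorem of~\cite{MKKS} from a gap between two row sums, and the same proof covers collinear reliability vectors. The argument relies on there being two types. With more types, it would still separate the highest level from the lowest, but it would say nothing about the gaps between intermediate levels. We have not tried to optimize the constants or the power of $a$.

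\begin{thebibliography}{99}

\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48 (2020).

\bibitem{CDR} A. Channarond, J.-J. Daudin and S. Robin. Classification and estimation in the Stochastic Block Model based on the empirical degrees. arXiv:1110.6517 (2011).

\bibitem{CG} S. M. Cioab\u{a} and D. A. Gregory. Principal eigenvectors of irregular graphs. \emph{Electronic Journal of Linear Algebra} 16 (2007).

\bibitem{CS} L. Collatz and U. Sinogowitz. Spektren endlicher Grafen. \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg} 21 (1957).

\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7 (1970).

\bibitem{DS} A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics} 28 (1979).

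\bibitem{EBW} J. Eldridge, M. Belkin and Y. Wang. Unperturbed: spectral analysis beyond Davis-Kahan. arXiv:1706.06516 (2017).

\bibitem{FWZ} J. Fan, W. Wang and Y. Zhong. An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \emph{Journal of Machine Learning Research} 18 (2018). arXiv:1603.03516.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58 (1963).

\bibitem{LPZZ} Z. Lin, G. Pan, Z. Zhang and Y. Zhou. Multi-kernel spectral clustering: Entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704 (2026).

\bibitem{MKKS} S. Mandal, S. T. Kong, D. Katselis and R. Srikant. Spectral clustering for crowdsourcing with inherently distinct task types. arXiv:2302.07393.

\bibitem{MKKSj} S. Mandal, S. T. Kong, D. Katselis and R. Srikant. Spectral clustering and labeling for crowdsourcing with inherently distinct task types. \emph{Transactions on Machine Learning Research} (2025).

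\bibitem{Ost} A. Ostrowski. Bounds for the greatest latent root of a positive matrix. \emph{Journal of the London Mathematical Society} 27 (1952).

\bibitem{TT} M. Tait and J. Tobin. Characterizing graphs of maximum principal ratio. arXiv:1511.06378 (2015).

\end{thebibliography}

\end{document}
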